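# Derivative-based estimation of Sobol' indices beyond the Monte Carlo rate: dimension-free upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sobol' indices can be expressed through model derivatives, but the resulting Monte Carlo estimators have a mean squared error (MSE) of order $1/N$ after $N$ runs, as derivative-free estimators do. We ask when exact derivatives improve this rate uniformly in the number of inputs. Inputs are independent and uniform, algorithms may be adaptive and randomized, and cost is counted in runs. First, we consider models whose centered output and derivative tensors up to order $s\ge2$ have bounded fourth moments relative to the output variance. On this class gradients do not improve the minimax rate, but Hessians do: the minimax MSE becomes $N^{-1}(\log N)^{-s+o(1)}$. Second, for multi-affine models of degree $k$ and runs returning all derivatives up to order $q<k$, the minimax MSE is of exact order $N^{-k/(k-q)}$. Third, we determine the rate achievable with gradients on every symmetric, downward closed class of polynomial models of bounded degree. It is $1/N$ if the class contains both $x_1^2x_2$ and $x_1x_2x_3$. Otherwise it is $N^{-k/(k-1)}$, where $k\ge2$ is the largest interaction order, and additive classes are solved exactly.

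*Keywords:* Derivatives, Generalized sensitivity indices, Minimax rates, Tensor norms, U-statistics.

## 1. Introduction

Sobol' indices [2] and their multivariate versions, the generalized sensitivity indices (GSIs) [3], apportion the variance of a model output among the input factors. Many computer codes also return derivatives, and the gradient of a scalar output costs only a fixed multiple of one evaluation [4]. Derivatives have mostly been used to bound the indices, through derivative-based global sensitivity measures (DGSMs) [5; 6].

Lamboni [1] obtained derivative-based expressions of the total and total-interaction indices themselves, and left the comparison with derivative-free methods as an open question. The estimators of [1] average independent kernels, so their MSE is of order $1/N$. This leaves open whether derivatives can change the rate of convergence.

The question is of most interest in high dimension. For a fixed number $d$ of inputs, smoothness already gives faster rates from function values, but the gain deteriorates as $d$ grows [7; 8]. Quasi-Monte Carlo methods have dimension-free rates when the inputs carry prescribed, decaying weights [9], which is the kind of knowledge a sensitivity analysis is meant to produce. Gradient-enhanced chaos expansions [10; 11] rely on an accurate sparse approximation of the model. We assume no ordering of the inputs, no sparsity and no low-dimensional structure.

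The closest results come from numerical linear algebra. The squared Frobenius norm of a matrix, which is the variance of a bilinear model, can be estimated with relative MSE of order $N^{-2}$ from $N$ matrix-vector products. This follows from Hutch++ [12], and Hutch# [13] achieves it without adaptation. For higher-order tensors, the rank-one probes studied in [14; 15] converge at the Monte Carlo rate.

In this paper, we bound the minimax MSE of the total index, uniformly in $d$, for independent uniform inputs and exact derivatives. Table 1 summarizes the results for the classes defined in Section 2.

| Class of models | Values | Gradients | Hessians |
|---|---|---|---|
| Sobolev ball of order $s\ge2$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}(\log N)^{-s+o(1)}$ |
| Polynomial class containing $x_1^2x_2$ and $x_1x_2x_3$ | $N^{-1}$ | $N^{-1}$ | $O(N^{-1-c})$ |
| Any other polynomial class, interaction order $k\ge2$ | $N^{-1}$ | $N^{-k/(k-1)}$ | $O(N^{-k/(k-1)})$ |
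| Multi-affine models of degree $k\ge3$ | $N^{-1}$ | $N^{-k/(k-1)}$ | $N^{-k/(k-2)}$ |
| Pairwise models of smoothness $s\ge3$ | $\gtrsim N^{-1}$ | $O(N^{-2s/(s+2)})$ | $O(N^{-2s/(s+2)})$ |

Table 1: Minimax MSE after $N$ runs. The radii of the Sobolev and pairwise classes are fixed and large enough, and $c>0$ depends on the class.

The paper is organized as follows. Section 2 defines the indices, the risk and the classes of models. Section 3 derives two identities in which derivatives correct a random low-dimensional approximation with a small variance. Section 4 gives the convergence rates, Section 5 discusses computational issues, and Section 6 concludes.

### Notation

For $u\subseteq\{1,\dots,d\}$, we write $\bar u$ for its complement and $\mathbf X=(\mathbf X_u,\mathbf X_{\sim u})$. The symbols $\mathbb E$ and $\mathbb V$ denote expectation and variance, and $\mathbb E_j$ is the expectation over $X_j$ alone. The tensor of partial derivatives of order $l$ is $\nabla^lf$. The Frobenius norm $\|T\|_F$ of a tensor is the Euclidean norm of its entries, and $\langle T,T'\rangle$ is the associated inner product.

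Positive constants $c,C$ depend only on the parameters of the class of models, and never on $d$, $u$ or $f$. We write $a_N\lesssim b_N$ if $a_N\le Cb_N$ for all large $N$, and $a_N\asymp b_N$ if the converse also holds.

Unless stated otherwise, the inputs are independent and uniform on $\Omega_0=(-\sqrt3,\sqrt3)$ (assumption A1), so they have mean 0 and variance 1. Their distribution function is $F$, their density is the constant $\rho$, and $\Omega=\Omega_0^d$.

## 2. Sensitivity indices and minimax risk

### 2.1. Hoeffding decomposition and sensitivity indices

Let $\mathbf f=\sum_w\mathbf f_w(\mathbf X_w)$ be the Hoeffding decomposition [16] of a square integrable model with $n$ outputs, and let $\Sigma=\mathbb V[\mathbf f(\mathbf X)]$. The first-order, total-effect and total-interaction covariance matrices of $\mathbf X_u$ are

$$\Sigma_u=\sum_{w\subseteq u}\mathbb V[\mathbf f_w],\qquad \Sigma_u^{tot}=\Sigma-\Sigma_{\bar u},\qquad \Sigma_u^{sup}=\sum_{w\supseteq u}\mathbb V[\mathbf f_w]=\sum_{w\subseteq u}(-1)^{|w|}\Sigma_{\bar w}.\tag{2.1}$$

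If $\Gamma$ is one of these matrices, the two types of GSIs are $\mathrm{Tr}(\Gamma)/\mathrm{Tr}(\Sigma)$ and $\|\Gamma\|_F/(n\,\mathrm{Tr}(\Sigma))$. Except in Theorem 2 (i), we take $n=1$. The total Sobol' index is then $S_{T_u}=\Sigma_u^{tot}/\Sigma$.

### 2.2. Runs and minimax risk

**Definition 1.** *A run of order $q$ at $\mathbf x\in\Omega$ returns $f(\mathbf x),\nabla f(\mathbf x),\dots,\nabla^qf(\mathbf x)$. For a class $\mathcal F$ of models with any number of inputs, set*

$$\mathcal R_q(N,\mathcal F)=\sup_{d,\,u}\ \inf_{\widehat S}\ \sup_f\ \mathbb E\big(\widehat S-S_{T_u}\big)^2.\tag{2.2}$$

*Here $f$ ranges over the non-constant models of $\mathcal F$ with $d$ inputs, and $\widehat S$ ranges over all measurable, randomized, adaptive algorithms that use at most $N$ runs of order $q$.*

Suppose that $0\le a\le b$ and $b>0$. Let $\widehat S$ be $\hat a/\hat b$ clipped to $[0,1]$, with $\widehat S=0$ if $\hat b\le0$. Treating the cases $\hat b\le b/2$ and $\hat b>b/2$ separately gives

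$$|\widehat S-a/b|\le2\big(|\hat a-a|+|\hat b-b|\big)/b.\tag{2.3}$$

For upper bounds it therefore suffices to estimate any given $\Sigma_v$, or any given $\Sigma_v^{tot}$, with a small error relative to $\Sigma$. By (2.1), the upper bounds on $\mathcal R_q$ below also hold for first-order indices and for total-interaction indices of fixed order.

### 2.3. Classes of models

**Definition 2.** *Let $s,k\ge1$ be integers and let $L>0$.*

*(i) The Sobolev ball $\mathcal W^s(L)$ consists of the models $f\in C^s(\Omega)$ such that*

$$\mathbb E(f-\mathbb Ef)^4+\sum_{l=1}^s\mathbb E\|\nabla^lf\|_F^4\le L\,\Sigma^2.$$

*(ii) The multi-affine class $\mathcal M_k$ consists of the models $f=\sum_{|w|\le k}a_w\prod_{j\in w}x_j$.*

*(iii) The pairwise class $\mathcal Q^s(L)$ consists of the models with Hoeffding decomposition $f=f_\emptyset+\sum_jf_j+\sum_{i<j}f_{ij}$ such that*

$$\sum_j\eta_j\le L\,\Sigma,\qquad \eta_j=\|f_j\|_*^2+\sum_{i\ne j}\|f_{ij}\|_*^2.$$

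*Here $\|g\|_*$ is the largest supremum norm of $g$ and of its derivatives of order at most $s+1$ in each variable, which are assumed continuous. We set $f_{ji}(x,x')=f_{ij}(x',x)$ and $f_{ii}=0$.*

*(iv) A polynomial class $\mathcal P$ is the linear span of a set of monomials of bounded total degree. This set must contain $x_1$, and be closed under permuting the variables and under taking divisors. The interaction order of $\mathcal P$ is the largest number of distinct variables in one of its monomials.*

Point (iv) covers the usual isotropic truncations of a polynomial chaos expansion, such as total-degree and hyperbolic truncations, with or without a limit on the interaction order.

## 3. Integrals and inner products using model derivatives

Both identities of this section split a high-dimensional quantity into two parts. The first is a random problem in an auxiliary dimension $r$. The second is the mean of a derivative-based kernel whose variance tends to zero with $r$, whatever the original dimension.

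### 3.1. Gaussian integrals and Hessians

Let $r\ge2$ and consider the following independent variables:

- $W$, a $d'\times r$ matrix with independent standard Gaussian entries;
- $Y$, a standard Gaussian vector of $\mathbb R^{d'}$;
- $Z$, uniform on the unit sphere of $\mathbb R^r$;
- $U$, uniform on $(0,1)$.

For $G:\mathbb R^{d'}\to\mathbb R$, define

$$H=I-\frac{W(I-ZZ^T)W^T}{r-1},\qquad \mathcal K=\frac12\mathrm{Tr}\Big[H\,\nabla^2G\big(\sqrt U\,WZ+\sqrt{1-U}\,Y\big)\Big].\tag{3.1}$$

We write $G_{\le M}$ for the Hermite expansion of $G$ truncated at total degree $M$.

**Proposition 1.** *Let $G$ be of class $C^2$, with $G(Y)$, $\nabla G(Y)$ and $\nabla^2G(Y)$ square integrable.*

*(i) Almost surely,*

$$\mathbb E[G(Y)]=\mathbb E[G(WZ)\mid W]+\mathbb E[\mathcal K\mid W],\qquad\text{and}\qquad \mathbb E[\mathcal K^2]=\frac{\mathbb E\|\nabla^2G(Y)\|_F^2}{2(r-1)}.\tag{3.2}$$

*(ii) For all integers $m,M\ge1$, there is an unbiased estimator of $\mathbb E[G(Y)]$ that uses $2m$ values and $m$ Hessians of $G$, and whose variance is at most*

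$$\frac1m\left(\mathbb E\big[(G-G_{\le M})(Y)^2\big]+\frac{(r+1)^M}{m}\,\mathbb E[G(Y)^2]+\frac{\mathbb E\|\nabla^2G(Y)\|_F^2}{2(r-1)}\right).\tag{3.3}$$

**Proof.** See Appendix A. □

The proof uses the classical Gaussian interpolation method (see [17]). Control variates obtained by integration by parts go back at least to [18]; see also [8].

### 3.2. Inner products of derivative tensors

Let $T$ be a tensor of order $l$ on $\mathbb R^d$ and let $0\le q<l$. A *$q$-contraction* $T[y]$ is the tensor of order $q$ obtained by contracting $l-q$ modes of $T$ with chosen vectors $y_i$. For $q=1$, these are the tensor actions of [19].

Take independent standard Gaussian vectors $g_{ia}$, with $i\le l$ and $a\le r$, and set

$$P_i=\frac1r\sum_{a=1}^rg_{ia}g_{ia}^T,\qquad H_i=I-P_i.$$

For $w\subseteq\{1,\dots,l\}$ with $|w|\le q$, let $B_w=B_{w,1}\otimes\dots\otimes B_{w,l}$, where

$$B_{w,i}=\begin{cases}H_i&\text{if }i\in w,\\ I&\text{if }|w|=q\text{ and }i>\max w,\\ P_i&\text{otherwise,}\end{cases}$$

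with the convention $\max\emptyset=0$.

**Proposition 2.** *Let $T,T'$ be tensors of order $l>q$ and let $r\ge1$.*

*(i) We have*

$$\langle T,T'\rangle=\sum_{|w|<q}\langle T,B_wT'\rangle+\sum_{|w|=q}\langle T,B_wT'\rangle.\tag{3.4}$$

*(ii) There is an unbiased estimator of $\langle T,T'\rangle$ with variance at most $(5/r)^l\,\|T\|_F^2\|T'\|_F^2$. It uses at most $2^lr^{l-q}$ $q$-contractions of each tensor, along random vectors that do not depend on the tensors.*

**Proof.** See Appendix B. □

For $q=0$, this is the estimator with rank-one probes analyzed in [14]. For $l=2$ and $q=1$, it is a variant of Hutch# [13]. We claim no novelty for these two cases.

**Remark 1.** *If $f$ is a polynomial of degree at most $p$, a $q$-contraction of $\nabla^lf(0)$ costs at most $(p+1)^{l-q}$ runs of order $q$. Indeed, it is the coefficient of $t_1\cdots t_{l-q}$ in the polynomial $\nabla^qf(\sum_it_iy_i)$, which can be interpolated on an arbitrarily small grid. In the same way, a run at any point of $\mathbb R^d$ can be extrapolated from $p+1$ runs in $\Omega$.*

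## 4. Estimators of sensitivity indices and their convergence rates

### 4.1. Smooth models

On Sobolev balls, two is the smallest order of runs that improves on the Monte Carlo rate uniformly in the dimension.

**Theorem 1.** *Assume A1 and let $s\ge2$. There is a constant $L_s$ such that the following holds for every $L\ge L_s$.*

*(i) With values or gradients,*

$$\mathcal R_0(N,\mathcal W^s(L))\asymp\mathcal R_1(N,\mathcal W^s(L))\asymp N^{-1}.\tag{4.1}$$

*(ii) For $2\le q\le s$,*

$$\frac1{N(\log N)^s}\lesssim\mathcal R_q(N,\mathcal W^s(L))\lesssim\frac{(\log\log N)^s}{N(\log N)^s}.\tag{4.2}$$

**Proof.** See Appendices C and D. □

In particular, derivatives of orders $3$ to $s$ can improve on Hessians by at most a power of $\log\log N$.

### 4.2. Multi-affine models

Multi-affine models arise in reliability analysis. For instance, the failure probability of a system with independent components is multi-affine in their failure probabilities. For bounded degree, each additional order of derivatives improves the exponent.

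**Theorem 2.** *Let $0\le q<k$.*

*(i) Let the inputs be independent with mean 0 and variance 1, and otherwise arbitrary. Suppose that each of the $n$ outputs of $\mathbf f$ belongs to $\mathcal M_k$, and that $\mathbf f$ can be run in a neighborhood of 0. Let $\Gamma$ be one of $\Sigma,\Sigma_u,\Sigma_u^{tot},\Sigma_u^{sup}$. For each integer $m\ge1$, there is a non-adaptive unbiased estimator $\widehat\Gamma$ that uses at most $C_km$ runs of order $q$ and satisfies*

$$\mathbb V\big[\widehat\Gamma_{ab}\big]\le5^k\,m^{-k/(k-q)}\,\Gamma_{aa}\Gamma_{bb},\qquad 1\le a,b\le n.\tag{4.3}$$

*Consequently, both types of GSIs can be estimated with MSE $O(N^{-k/(k-q)})$, uniformly in $d$ and $n$.*

*(ii) Under A1,*

$$\mathcal R_q(N,\mathcal M_k)\asymp N^{-k/(k-q)}.\tag{4.4}$$

**Proof.** See Appendices C and E. □

The bound (4.3) is relative to $\Gamma$ itself, so a null index is estimated as exactly zero. With gradients, all $d$ total indices together can be estimated at the same rate as one of them.

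**Corollary 1.** *Assume A1, and let $f\in\mathcal M_k$ be non-constant, with $k\ge2$. There is an algorithm using $N$ runs of order one such that, uniformly in $d$ and $f$,*

$$\mathbb E\sum_{j=1}^d\big(\widehat S_{T_j}-S_{T_j}\big)^2\lesssim N^{-k/(k-1)}.\tag{4.5}$$

**Proof.** See Appendix E. □

### 4.3. Models with pairwise interactions

Gradients also improve the rate on a nonparametric class. The estimator is a U-statistic of degree three that contains the weight-derivative function of [1]. Its kernel is nearly degenerate once the most influential inputs have been treated separately.

**Theorem 3.** *Assume A1, and let $s\ge1$ and $L\ge18$. Then $\mathcal R_0(N,\mathcal Q^s(L))\gtrsim N^{-1}$, whereas*

$$N^{-2}\lesssim\mathcal R_1(N,\mathcal Q^s(L))\lesssim N^{-2s/(s+2)}.\tag{4.6}$$

**Proof.** See Appendix F. □

The upper bound improves on the Monte Carlo rate when $s\ge3$.

### 4.4. Classification of polynomial classes

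**Theorem 4.** *Assume A1, and let $\mathcal P$ be a polynomial class with interaction order $k$.*

*(i) With values only, $\mathcal R_0(N,\mathcal P)\asymp N^{-1}$.*

*(ii) With gradients, if $k\ge2$,*

$$\mathcal R_1(N,\mathcal P)\asymp\begin{cases}N^{-1}&\text{if }\mathcal P\text{ contains both }x_1^2x_2\text{ and }x_1x_2x_3,\\[2pt] N^{-k/(k-1)}&\text{otherwise.}\end{cases}\tag{4.7}$$

*If $k=1$, then $\mathcal R_1(N,\mathcal P)=0$ for all large $N$.*

*(iii) With Hessians, $\mathcal R_2(N,\mathcal P)\lesssim N^{-1-c}$ for some $c=c(\mathcal P)>0$.*

**Proof.** See Appendix G. □

**Remark 2.** *The obstruction in (4.1) and (4.7) is the term $x_2(b+\mathbf y^TA\mathbf y-\mathrm{Tr}A)$. Its variance depends on $b$, while gradients only reveal $b-\mathrm{Tr}A$ and products $A\mathbf y$. A Hessian reveals the missing trace.*

## 5. Computational issues

### 5.1. Algorithm and computational cost

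With gradients, the estimator of Theorem 2 takes the following form.

**Algorithm 1.** *Estimation of $\Sigma_u^{tot}$ for $f\in\mathcal M_k$, given $m$.*

- *Set $h(\mathbf x)=f(\mathbf x)-f(\mathbf 0_u,\mathbf x_{\sim u})$ and start from $\|\nabla h(0)\|^2$. Perform the next steps for $l=2,\dots,k$, with $T=\nabla^lh(0)/\sqrt{l!}$ accessed as in Remark 1.*
- *Set $r=\lceil m^{1/(l-1)}\rceil$ and draw the Gaussian vectors $g_{ia}$, for $i\le l$ and $a\le r$.*
- *Add the mean of $\langle T,g_{1a_1}\otimes\dots\otimes g_{la_l}\rangle^2$ over all $(a_1,\dots,a_l)$. This takes $r^{l-1}$ contractions.*
- *For each $j\le l$, repeat the following $r^{l-1}$ times. Draw $y_i$ uniformly among $g_{i1},\dots,g_{ir}$ for $i<j$, and draw a new Gaussian vector $y_i$ for $i>j$. Compute $z=T[y]$ and $\|z\|^2-r^{-1}\sum_a\langle z,g_{ja}\rangle^2$. Add the mean of these $r^{l-1}$ numbers.*

A root mean squared error $\varepsilon$ thus requires of order $\varepsilon^{-2+2/k}$ gradients, for instance $\varepsilon^{-4/3}$ when $k=3$. In high dimension, every derivative-free method needs of order $\varepsilon^{-2}$ runs in the worst case.

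### 5.2. Scope of the results

For scalar models with an adjoint code, the gains obtained with gradients are gains in model evaluation time. A full Hessian generally costs about $d$ gradients. The results for $q\ge2$ therefore describe the information carried by a run, and do not by themselves give a faster computation.

We assume exact derivatives and do not count the arithmetic performed between runs. The constants grow quickly with the degree, and no numerical experiments are reported. Finally, Theorem 2 needs the multi-affine structure to be exact. The hard models of Appendix C.2 are typically within $O(N^{-1/2})$ of $\mathcal M_3$ in $L^2$.

## 6. Conclusion

We have compared derivative-based and derivative-free estimation of Sobol' indices in terms of convergence rates that hold in every dimension. On Sobolev balls, gradients leave the minimax rate unchanged and Hessians improve it by a power of $\log N$. On polynomial classes, gradients improve it by a power of $N$, except when both $x_1^2x_2$ and $x_1x_2x_3$ are present.

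Three rates are not fully determined here: the factor $(\log\log N)^s$ in (4.2), the exponent in (4.6), and the exponent in Theorem 4 (iii). Dependent inputs and inexact derivatives are not treated.

## Appendix A. Proof of Proposition 1

We use a standard fact on Hermite expansions [17]. Suppose that $G$ and its derivatives up to order $l$ are square integrable, and let $G_j$ be the component of degree $j$. Then

$$\mathbb E\|\nabla^lG(Y)\|_F^2=\sum_jj(j-1)\cdots(j-l+1)\,\mathbb E[G_j(Y)^2].\tag{A.1}$$

**Point (i).** Given $Z$, the vector $WZ$ is standard Gaussian. It is independent of $W(I-ZZ^T)W^T$, which is a Wishart matrix with $r-1$ degrees of freedom. Hence $\sqrt U\,WZ+\sqrt{1-U}\,Y$ is standard Gaussian and independent of $H$. For a fixed symmetric matrix $A$, we have $\mathbb E[\mathrm{Tr}(HA)^2]=2\|A\|_F^2/(r-1)$. This proves the second formula in (3.2).

For the first formula, suppose that $G$ is a polynomial and fix $W$. Set $Y_t=\sqrt t\,WZ+\sqrt{1-t}\,Y$ and $\varphi(t)=\mathbb E[G(Y_t)]$, with expectations over $Z$ and $Y$. Gaussian integration by parts in $Y$ gives, for $0<t<1$,

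$$\varphi'(t)=\frac1{2\sqrt t}\,\mathbb E\langle WZ,\nabla G(Y_t)\rangle-\frac12\,\mathbb E\,\mathrm{Tr}\,\nabla^2G(Y_t).$$

The spherical Laplacian of a smooth function $g$ on $\mathbb R^r$ is $\mathrm{Tr}[(I-zz^T)\nabla^2g(z)]-(r-1)\langle z,\nabla g(z)\rangle$, and its mean on the sphere is zero. Applying this to $g(z)=G(\sqrt t\,Wz+\sqrt{1-t}\,Y)$ gives

$$(r-1)\sqrt t\;\mathbb E\langle WZ,\nabla G(Y_t)\rangle=t\;\mathbb E\,\mathrm{Tr}\big[W(I-ZZ^T)W^T\,\nabla^2G(Y_t)\big].$$

Thus $\varphi'(t)=-\frac12\mathbb E\,\mathrm{Tr}[H\nabla^2G(Y_t)]$. Integrating yields $\varphi(0)=\varphi(1)+\mathbb E[\mathcal K\mid W]$, which is the claim.

For a general $G$, apply this identity to $G_{\le M}$ and let $M\to\infty$. All three terms converge in $L^2$, by (A.1), the second formula in (3.2), and the fact that $WZ$ is standard Gaussian.

**Point (ii).** Draw $W$ once and set $g(z)=G(Wz)$. Norms and integrals below refer to the uniform probability measure on the sphere. Let $e_1,\dots,e_D$ be an orthonormal basis of the polynomials of degree at most $M$ on the sphere, and let $\Pi$ be the orthogonal projection onto their span. We have $D\le(r+1)^M$, and $\sum_ie_i^2\equiv D$ by rotation invariance.

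Using three independent samples, and the same $W$ in all kernels $\mathcal K_a$, define

$$\hat g=\sum_{i=1}^D\Big(\frac1m\sum_{a=1}^me_i(Z_a')\,g(Z_a')\Big)e_i,\qquad \widehat I=\int\hat g+\frac1m\sum_{a=1}^m(g-\hat g)(Z_a'')+\frac1m\sum_{a=1}^m\mathcal K_a.$$

By (i), $\mathbb E[\widehat I\mid W,\hat g]=\mathbb E[G(Y)]$. Therefore

$$m\,\mathbb V[\widehat I]\le\mathbb E\|g-\Pi g\|^2+\mathbb E\|\Pi g-\hat g\|^2+\mathbb E[\mathcal K^2].$$

Since $G_{\le M}(W\cdot)$ is a polynomial of degree at most $M$, the first term is at most $\mathbb E[(G-G_{\le M})(WZ)^2]$. The second is at most $(D/m)\,\mathbb E[G(WZ)^2]$. As $WZ$ has the law of $Y$, (3.3) follows.

## Appendix B. Proof of Proposition 2

**Point (i).** Expand $I=\bigotimes_i(P_i+H_i)$ as a sum over the set of positions that carry $H_i$. Keep the terms whose set has fewer than $q$ elements. Group the other terms according to the set $w$ of their $q$ smallest elements. Each group sums to $B_w$.

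**Point (ii).** If $|w|<q$, choose $w'\supset w$ with $|w'|=q$. Every mode outside $w'$ carries $P_i$. Hence $\langle T,B_wT'\rangle$ is the mean of

$$\Big\langle T[y],\Big(\bigotimes_{i\in w'}B_{w,i}\Big)T'[y]\Big\rangle$$

over the $r^{l-q}$ choices $y_i\in\{g_{i1},\dots,g_{ir}\}$, $i\notin w'$. We compute these terms exactly.

If $|w|=q$, draw the vectors $y_i$, $i\notin w$, independently. For $i<\max w$, take $y_i$ uniformly among $g_{i1},\dots,g_{ir}$. For $i>\max w$, take a new standard Gaussian vector. The kernel

$$\mathcal K_w=\Big\langle T[y],\Big(\bigotimes_{i\in w}H_i\Big)T'[y]\Big\rangle$$

has conditional mean $\langle T,B_wT'\rangle$ given $(g_{ia})$. Unconditionally, the $y_i$ are independent standard Gaussian vectors, and they are independent of $(H_i)_{i\in w}$.

For every matrix $A$, we have $\mathbb E\langle A,H_i\rangle^2\le(2/r)\|A\|_F^2$. The second moment operator of a tensor product of independent factors is the tensor product of their second moment operators. Therefore

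$$\mathbb E[\mathcal K_w^2\mid y]\le(2/r)^q\,\|T[y]\|_F^2\,\|T'[y]\|_F^2.$$

Applying $\mathbb E\|Ay_i\|^4\le3\|A\|_F^4$ to one mode at a time gives $\mathbb E\|T[y]\|_F^4\le3^{l-q}\|T\|_F^4$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\mathcal K_w^2]\le(2/r)^q\,3^{l-q}\,\|T\|_F^2\|T'\|_F^2.$$

For each such $w$, average $r^{l-q}$ copies of $\mathcal K_w$, all copies being independent given $(g_{ia})$. Add these averages to the exact terms. By (3.4), the conditional mean of the result is the constant $\langle T,T'\rangle$. Its variance is thus at most

$$\binom lq2^q3^{l-q}r^{-l}\,\|T\|_F^2\|T'\|_F^2\le(5/r)^l\,\|T\|_F^2\|T'\|_F^2.$$

There are at most $2^l$ sets $w$, and each requires $r^{l-q}$ contractions.

## Appendix C. Three lower bounds

We follow Bakhvalov's averaging method [7]. Gaussian priors are a classical tool for adaptive information [20], and random matrices are used for matrix-vector lower bounds in [21].

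Let $f=x_1+g$, where $g$ is a random model that does not depend on $x_1$. Write $V$ for the variance of $g$ under the input law, so that $S=S_{T_1}=1/(1+V)$. A randomized algorithm is a mixture of deterministic ones, so it suffices to bound the average error of a deterministic algorithm. We may also give the algorithm additional data.

Let primes denote a conditionally independent copy, given the data. The error is at least the expected conditional variance $\frac12\mathbb E(S-S')^2$. Since $|V-V'|=|S-S'|(1+V)(1+V')$, the Cauchy–Schwarz inequality gives

$$\mathbb E(\widehat S-S)^2\ge\frac{(\mathbb E|V-V'|)^2}{2\,\mathbb E(1+V)^4}.\tag{C.1}$$

In the three constructions below, $\mathbb E(1+V)^4\le C$. We use two elementary facts.

- If a Gaussian vector is observed through adaptively chosen linear maps, its conditional law is the same as if the chosen maps had been fixed in advance. This follows by induction on the observations.
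- Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$. Hence a sum of $D$ independent copies of a fixed nonzero centered variable with finite fourth moment has mean absolute value at least $c\sqrt D$.

### C.1. Multi-affine models

Let $r=\lceil(2\binom kqN)^{1/(k-q)}\rceil$, and take $k$ disjoint blocks $\mathbf y^1,\dots,\mathbf y^k$ of $r$ inputs. Set

$$g=\langle T,\mathbf y^1\otimes\dots\otimes\mathbf y^k\rangle,$$

where $T$ has independent $\mathcal N(0,r^{-k})$ entries. Then $f\in\mathcal M_k$ and $V=\|T\|_F^2$.

A run of order $q$ is determined by the $\binom kq$ $q$-contractions of $T$ with the blocks of the chosen point. The $N$ runs are therefore determined by at most $N\binom kqr^q\le r^k/2$ linear forms of $T$. Given these forms, $V$ is a known number plus $r^{-k}\chi_D^2$, with $D\ge r^k/2$. Hence $\mathbb E|V-V'|\ge cr^{-k/2}$, and (C.1) gives

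$$\mathcal R_q(N,\mathcal M_k)\gtrsim N^{-k/(k-q)}.\tag{C.2}$$

### C.2. Cubic models and gradients

Let $r=2N$ and $A=(B+B^T)/(2r)$, where $B$ is an $r\times r$ standard Gaussian matrix. Let $b\sim\mathcal N(1,1/N)$ be independent of $B$. With $r$ further inputs $\mathbf y$, set

$$g=x_2\big(b+\mathbf y^TA\mathbf y-\mathrm{Tr}A\big).$$

Then $V=b^2+Q$, where $Q=4\sum_{i<j}A_{ij}^2+\frac45\sum_iA_{ii}^2$ has variance $O(N^{-2})$.

Reveal $b-\mathrm{Tr}A$ at the start, and reveal $A\mathbf y$ at each run. These data determine the values and gradients. Let $E$ be the span of the chosen vectors $\mathbf y$, so that $\dim E\le N$. For a fixed $E$, rotation invariance shows that the compression of $A$ to $E^\perp$ is independent of the restriction of $A$ to $E$. Its trace has variance

$$\sigma^2=(r-\dim E)/r^2\ge1/(4N).$$

The data therefore give $b$ up to an independent Gaussian noise of variance $\sigma^2$. Conditionally, $b$ is Gaussian with variance $(N+\sigma^{-2})^{-1}\ge1/(5N)$. Since

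$$|V-V'|\ge2|b-b'|-(b-1)^2-(b'-1)^2-|Q-Q'|,$$

we obtain $\mathbb E|V-V'|\ge cN^{-1/2}-C/N$. By (C.1), the average error is at least $c/N$ for large $N$.

These models belong to every polynomial class that contains $x_1^2x_2$ and $x_1x_2x_3$.

They also belong to a fixed Sobolev ball on the event $\{|b|\le2,\ \|A\|_F\le2\}$. Indeed, $\Sigma\ge1$, and both $\mathbf y^TA\mathbf y-\mathrm{Tr}A$ and $\|A\mathbf y\|$ have fourth moments at most $C\|A\|_F^4$. The complement of this event has probability at most $Ce^{-cN}$, and we may assume that $\widehat S\in[0,1]$. Thus $\mathcal R_1(N,\mathcal W^s(L))\gtrsim N^{-1}$ for $L$ large enough.

### C.3. Smooth models and runs of any order

Let $r=2N$ and let $\xi=(\xi_1,\dots,\xi_r)$ be standard Gaussian. Define $a$ by $\mathbb P(\xi_1>a)=1/r$. For large $N$, we have $1\le a\le\sqrt{2\log r}$. Set

$$\beta=25a,\qquad p_i(z)=\frac{e^{\beta z_i}}{\sum_je^{\beta z_j}},\qquad \psi_i=\chi(p_i),$$

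where $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to 0 below $0.6$ and to 1 above $0.7$. The closed supports of the $\psi_i$ are disjoint.

We have $\partial_jp_i=\beta p_i(\delta_{ij}-p_j)$ and $\sum_jp_j=1$. By induction, the absolute values of the entries of $\nabla^lp_i$ sum to at most $l!\,(2\beta)^l$. Hence $\|\nabla^l\psi_i\|_F\le C\beta^l$ for $l\le s$.

Let $\phi$ be the Gaussian density. Mills' inequality gives $\phi(a)\le(a+1/a)/r\le2a/r$, so

$$\mathbb E\big[e^{\beta(\xi_j-a)}\mathbb 1_{[\xi_j\le a]}\big]\le\frac{\phi(a)}{\beta-a}\le\frac1{12r}.$$

The event that $\xi_i$ is the only coordinate above $a$ has probability at least $1/(er)$. Given this event, $\sum_{j\ne i}e^{\beta(\xi_j-a)}$ has mean at most $1/12$. This sum is therefore at most $1/3$ with probability at least $3/4$, and then $p_i\ge3/4$. It follows that $\mathbb E\psi_i(\xi)\ge3/(4er)>1/(4r)$.

Now take $r$ disjoint blocks of $D$ inputs each, and let $z_i$ be the sum of block $i$ divided by $\sqrt D$. This linear map has orthonormal rows, so it preserves the Frobenius norms of derivative tensors. By the central limit theorem, we can choose $D$ so that the common value $\pi=\mathbb E\psi_i(z)$ is at least $1/(4r)$. With independent random signs $\theta_i$, set

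$$g=x_2\Big(1+\beta^{-s}\sum_{i=1}^r\theta_i\psi_i(z)\Big).$$

All the resulting models $f$ belong to a ball $\mathcal W^s(L_s)$, with $L_s$ independent of $N$. Moreover, $V=2\beta^{-s}\pi\sum_i\theta_i$ plus a constant.

A run of any order involves at most one sign, which we reveal. At least $N$ signs then remain independent and uniform, so $\mathbb E|V-V'|\ge c\beta^{-s}N^{-1/2}$. By (C.1),

$$\mathcal R_q(N,\mathcal W^s(L_s))\gtrsim\beta^{-2s}N^{-1}\gtrsim N^{-1}(\log N)^{-s}.$$

## Appendix D. Proof of Theorem 1

The lower bounds are proved in Appendices C.2 and C.3. For the upper bounds, we may assume $\Sigma=1$ by homogeneity.

Let $\Phi$ be the Gaussian distribution function and let $\tau=\sqrt3\,(2\Phi-1)$. Set $x_j=\tau(y_j)$ and $x_j'=\tau(y_j')$, and define on $\mathbb R^{2d}$

$$G(y,y')=\tfrac12\big(f(\mathbf x)-f(\mathbf x_u',\mathbf x_{\sim u})\big)^2.\tag{D.1}$$

The Gaussian mean of $G$ is $\Sigma_u^{tot}$ [2]. The choice $u=\{1,\dots,d\}$ gives $\Sigma$. A run of $G$ costs two runs of $f$ of the same order.

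By the chain rule, $\nabla^l(f\circ\tau)$ is a sum over the partitions of $\{1,\dots,l\}$. Consider the term of a partition with $i$ blocks. It is supported on the multi-indices that are constant on each block. Its entries there are those of $\nabla^if$, multiplied by bounded derivatives of $\tau$. Its Frobenius norm is thus at most $C\|\nabla^if\|_F$, for every $d$. The Leibniz rule and the Cauchy–Schwarz inequality then give

$$\mathbb E\|\nabla^lG\|_F^2\le C,\qquad 0\le l\le s.$$

In particular, plain Monte Carlo has MSE $O(1/N)$. With (2.3), this completes (i).

For (ii), formula (A.1) gives $\mathbb E(G-G_{\le M})^2\le CM^{-s}$. Apply Proposition 1 (ii) with $r=M^s+1$, where $M$ is the largest integer such that $(M^s+2)^M\le\sqrt m$. Then $M\asymp\log m/\log\log m$, and the variance is at most

$$\frac Cm\big(M^{-s}+m^{-1/2}\big)\lesssim\frac1m\Big(\frac{\log\log m}{\log m}\Big)^s.$$

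We conclude by (2.3), with $m\asymp N$.

## Appendix E. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The matrix $\Gamma$ is the covariance matrix of one of the functions

$$\mathbf f(\mathbf x),\qquad \mathbf f(\mathbf x_u,\mathbf 0_{\sim u}),\qquad \mathbf f(\mathbf x)-\mathbf f(\mathbf 0_u,\mathbf x_{\sim u}),\qquad \sum_{w\subseteq u}(-1)^{|w|}\,\mathbf f(\mathbf 0_w,\mathbf x_{\sim w}).$$

Call this function $\mathbf h$. The last one vanishes if $|u|>k$, so a run of $\mathbf h$ costs at most $2^k$ runs of $\mathbf f$. Multi-affine monomials are orthonormal, and hence

$$\Gamma_{ab}=\sum_{l=1}^k\langle T_l^a,T_l^b\rangle,\qquad T_l^a=\nabla^lh_a(0)/\sqrt{l!}.$$

One run at 0 gives the terms with $l\le q$. For each $l>q$, apply Proposition 2 with $r=\lceil m^{1/(l-q)}\rceil$. Use the same vectors for all outputs and independent vectors for different $l$. By Remark 1, the cost is at most $C_km$. Since $r^{-l}\le m^{-l/(l-q)}\le m^{-k/(k-q)}$, summing the variances proves (4.3).

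By (4.3), both $\mathbb E\|\widehat\Gamma-\Gamma\|_F^2$ and $\mathbb V[\mathrm{Tr}\,\widehat\Gamma]$ are at most $5^km^{-k/(k-q)}(\mathrm{Tr}\,\Gamma)^2$. Also, $\|\Gamma\|_F\le\mathrm{Tr}\,\Gamma\le\mathrm{Tr}\,\Sigma$. Thus (2.3) gives the statement on GSIs and the upper bound in (4.4). The lower bound is (C.2).

**Corollary 1.** Assume $\Sigma=1$. For a multi-affine model, the DGSM $\nu_j=\mathbb E(\partial_jf)^2$ equals $\Sigma_j^{tot}$, and $\sum_j\nu_j\le k$. We use Bonami's inequality [22, Chapter 9]:

$$\mathbb EP^4\le9^k(\mathbb EP^2)^2,\qquad P\in\mathcal M_k.\tag{E.1}$$

It holds for independent symmetric inputs with variance 1 and fourth moment at most 9, and in particular under A1.

Let $\hat\nu_j$ be the empirical DGSMs from $m$ independent runs. Set $e=\hat\nu-\nu$ and $A=\sum_j\hat\nu_j$. By (E.1), $\mathbb E\|e\|^2\le C/m$ and $\mathbb EA^2\le C$. Let $r=\lceil m^{1/(k-1)}\rceil\le m$, and let $J$ index the $\min(r,d)$ largest $\hat\nu_j$. The variable $B=A^2/r+\|e\|^2$ satisfies $\mathbb EB\le C/r$.

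For $j\notin J$, use the empirical DGSMs of $m$ new runs. Their total conditional MSE is at most

$$\frac Cm\sum_{j\notin J}\nu_j^2\le\frac{2C}m\Big(\sum_{j\notin J}\hat\nu_j^2+\|e\|^2\Big)\le\frac{2CB}m.$$

For $j\in J$, the function $\partial_jf=f(1,\mathbf x_{\sim j})-f(0,\mathbf x_{\sim j})$ belongs to $\mathcal M_{k-1}$, and its gradient costs two runs. Moreover, $\nu_j=\partial_jf(0)^2+\mathbb V[\partial_jf]$. If $k=2$, this gives $\nu_j$ exactly.

If $k\ge3$, apply Theorem 2 to $\partial_jf$ with $m_j=\lceil m\hat\nu_j/A+m/r\rceil$. These sample sizes sum to at most $3m$. With $\gamma=(k-1)/(k-2)\in(1,2]$, the total conditional MSE is at most a constant times

$$\sum_{j\in J}\nu_j^2m_j^{-\gamma}\le2A^2m^{-\gamma}r^{\gamma-1}+2\|e\|^2(r/m)^\gamma=2B\,(r/m)^\gamma\le\frac{CB}m.$$

The first inequality uses the concavity of $t\mapsto t^{2-\gamma}$.

The total MSE is therefore $O(1/(mr))=O(m^{-k/(k-1)})$, at a cost of $O(m)$ runs. Finally, divide by the estimator of $\Sigma$ from Theorem 2 and project onto the Euclidean ball of radius $k$, which contains the true vector. The case distinction used for (2.3) gives (4.5).

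## Appendix F. Proof of Theorem 3

For $L\ge18$, we have $\mathcal M_2\subset\mathcal Q^s(L)$, so the lower bounds follow from (C.2). For the upper bound, assume $\Sigma=1$ and write $\|\cdot\|$ for the $L^2$ norm under the input law. We estimate

$$\Sigma_v=\sum_{j\in v}\|f_j\|^2+\sum_{\{i,j\}\subseteq v}\|f_{ij}\|^2.$$

### F.1. Preliminary inequalities

Suppose that each $\xi_j$ is a sum of functions of at most $k$ inputs, and that $\mathbb E_j\xi_j=0$. Its Hoeffding component indexed by $w$ then vanishes unless $j\in w$ and $|w|\le k$. Applying the Cauchy–Schwarz inequality to each component gives

$$\mathbb E\Big(\sum_j\xi_j\Big)^2\le k\sum_j\mathbb E\xi_j^2.\tag{F.1}$$

For independent centered variables $\xi_j$, expanding the fourth power gives

$$\mathbb E\Big(\sum_j\xi_j\Big)^4=\sum_j\mathbb E\xi_j^4+3\sum_{i\ne j}\mathbb E\xi_i^2\,\mathbb E\xi_j^2\le3\Big(\sum_j(\mathbb E\xi_j^4)^{1/2}\Big)^2.\tag{F.2}$$

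Let $U_m$ be the mean of a kernel $h$ of degree at most 3 over all tuples of distinct elements of an i.i.d. sample of size $m\ge3$. Let $h_a(\zeta)$ be the centered conditional mean of $h$ when its argument number $a$ equals $\zeta$. Hoeffding's variance formula [16] gives

$$\mathbb V[U_m]\le\frac1m\,\mathbb E\Big(\sum_ah_a(\zeta)\Big)^2+\frac C{m^2}\,\mathbb Eh^2.\tag{F.3}$$

### F.2. Screening

Let $\nu_j=\mathbb E(\partial_jf)^2$. Given $X_j$, the derivative $\partial_jf$ is $f_j'(X_j)$ plus a sum of independent centered terms bounded by $\|f_{ij}\|_*$. The equality in (F.2) therefore shows that

$$\nu_j\le\eta_j,\qquad \mathbb E(\partial_jf)^4\le C\eta_j\nu_j,\qquad \sum_j\eta_j\le C.\tag{F.4}$$

Compute the empirical DGSMs $\hat\nu_j$ from $m$ runs, and let $J$ index the $\min(m,d)$ largest ones. If $j\notin J$, then either $\nu_j\le2\hat\nu_j\le\frac2m\sum_i\hat\nu_i$, or $\hat\nu_j<\nu_j/2$. By Chebyshev's inequality, the second event has probability at most $C\eta_j/(m\nu_j)$. Consequently, (F.4) alone implies

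$$\mathbb E\sum_{j\notin J}\eta_j\nu_j\le\frac2m\sum_j\eta_j\sum_i\nu_i+\frac Cm\sum_j\eta_j^2\le\frac Cm.\tag{F.5}$$

From now on, we condition on $J$ and use new random numbers.

### F.3. Components that involve an input of $J$

Split $\Omega_0$ into $M$ equal cells, each with $s+1$ equally spaced interior nodes. Let $\mathcal I$ be the piecewise polynomial interpolation of degree $s$ at these nodes. Define $\Pi g$ as the centered primitive of $\mathcal I(g')$, and set $\Pi'g=\mathcal Ig-\mathbb E[\mathcal Ig]$.

Both operators vanish on constants, and $\Pi'$ is bounded in the supremum norm. For a centered function $g$,

$$\|g-\Pi g\|_\infty+\|g-\Pi'g\|_\infty\le\delta\,\|g\|_*,\qquad \delta=CM^{-s}.\tag{F.6}$$

Let $j\in J$. For each pair of nodes $(a,t)$, run the model at the point where $x_j=t$ and all other inputs equal $a$. For $i\ne j$, the derivative $\partial_if$ at this point is $\partial_1f_{ij}(a,t)$ plus a term that does not depend on $t$. These $O(M^2)$ runs therefore determine, for all $i\ne j$,

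$$\hat f_{ij}=(\Pi\otimes\Pi')f_{ij},\qquad\text{with}\qquad \|\hat f_{ij}-f_{ij}\|_\infty\le C\delta\,\|f_{ij}\|_*.$$

Next, draw $\mathbf X$ and use $O(M)$ runs to compute $\hat f_j=\Pi'[f(\cdot,\mathbf X_{\sim j})]-\sum_i\hat f_{ij}(X_i,\cdot)$. Its error is

$$\hat f_j-f_j=(\Pi'-I)f_j+\sum_i\big[((I-\Pi)\otimes\Pi')f_{ij}\big](X_i,\cdot).$$

The terms of the sum are independent and centered, so (F.2) gives $\mathbb E\|\hat f_j-f_j\|^4\le C\delta^4\eta_j^2$.

Substitute these estimates into the terms of $\Sigma_v$ that involve an input of $J$. By Minkowski's inequality, the root mean squared error is at most $C\delta\sum_j\eta_j\le C\delta$. The cost is $O(mM^2)$ runs.

### F.4. A nearly degenerate kernel for the other components

It remains to estimate $\Sigma_K$, where $K=v\setminus J$. Let $\zeta=(\mathbf X,\mathbf X',\epsilon,\epsilon')$ consist of two input vectors and two vectors of $d$ uniform signs, all independent. For families $g=(g_i)_{i\le d}$ of centered univariate functions, define

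$$\langle g,\tilde g\rangle=\sum_{i\in K}\langle g_i,\tilde g_i\rangle,\qquad e(g)=\sum_{i=1}^dg_i(X_i),\qquad y(g)=\sum_{i\in K}\frac{g_i(X_i)-g_i(X_i')}{\sqrt2}.$$

For fixed families, $\mathbb E[e(g)]=0$ and $\mathbb E[y(g)y(\tilde g)]=\langle g,\tilde g\rangle$. Set

$$\Delta_{ij}=\frac{f_{ij}(\cdot,X_j)-f_{ij}(\cdot,X_j')}{\sqrt2},\qquad \gamma_i=\sum_{j\in K}\Delta_{ij},\qquad \alpha_i=\sum_{j\in K}(1-\epsilon_i\epsilon_j)\Delta_{ij}.$$

Define $\beta$ as $\alpha$, with $\epsilon'$ in place of $\epsilon$. Averaging $\alpha$ or $\beta$ over the signs gives $\gamma$.

The weight-derivative function of [1] is

$$D_i(x)=\partial_if(\mathbf X)\,\frac{F(X_i)-\mathbb 1_{[X_i>x]}}{\rho}.$$

It is centered in $x$, and integration by parts gives $\mathbb E_iD_i=f_i+\sum_jf_{ij}(\cdot,X_j)$.

With superscripts referring to three independent copies of $\zeta$, consider the kernel

$$h=\langle D^1,D^2\rangle-2\,y^3(D^2)\,e^1(\alpha^3)+\langle\alpha^1,\beta^1\rangle-\tfrac12\,y^2(\alpha^1)\,y^1(\alpha^2).\tag{F.7}$$

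**Mean and projections.** We examine the four terms in turn.

- The first term has conditional mean $\sum_{i\in K}\langle f_i,D_i\rangle$ given $\zeta^1=\zeta$ or given $\zeta^2=\zeta$.
- The second term has conditional mean zero given $\zeta^2$ or given $\zeta^3$. Given $\zeta^1=\zeta$, its conditional mean is $-2\sum_{i\in K}\langle f_i,\sum_jf_{ij}(\cdot,X_j)\rangle$.
- The third term depends only on $\zeta^1$, and its mean is $\mathbb E\langle\gamma,\gamma\rangle=\sum_{i,j\in K}\|f_{ij}\|^2$.
- By symmetry, $y^1(\gamma^2)=y^2(\gamma^1)$. Hence the fourth term has conditional mean $-\frac12\langle\alpha,\gamma\rangle$ given $\zeta^1=\zeta$ or given $\zeta^2=\zeta$.

It follows that $\mathbb Eh=\Sigma_K$ and

$$h_1+h_2+h_3=2\sum_{i\in K}\langle f_i,D_i-\mathbb E_iD_i\rangle-\sum_{i,j\in K}\epsilon_i'\epsilon_j'\langle\alpha_i,\Delta_{ij}\rangle.$$

By (F.1) with $k=2$, the first sum has second moment at most $C\sum_{i\in K}\eta_i\nu_i$. Averaging over $\epsilon'$ shows that the second sum has second moment at most

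$$2\sum_{i\in K}\mathbb E\Big[\|\alpha_i\|^2\sum_j\|\Delta_{ij}\|^2\Big]\le4\sum_{i\in K}\eta_i\,\mathbb E\|\alpha_i\|^2.$$

Poincaré's inequality gives $\mathbb E\|\alpha_i\|^2\le2\sum_j\|f_{ij}\|^2\le C\nu_i$. Thus

$$\mathbb E(h_1+h_2+h_3)^2\le C\sum_{i\notin J}\eta_i\nu_i.\tag{F.8}$$

**Second moment.** Let $g$ be a random family of centered functions, independent of $\zeta$, with $\sup_x\mathbb E\,g_i(x)^4\le c_i^2$. By (F.2) and Minkowski's inequality, the fourth moments of $\langle g,g\rangle^{1/2}$, $e(g)$ and $y(g)$ are at most $C(\sum_ic_i)^2$.

For $D$, we can take $c_i=C\eta_i$ by (F.4). For $\alpha$ and $\beta$, we can do the same by (F.2), applied given the signs. Hence $\mathbb Eh^2\le C$.

For $\alpha-\Pi\alpha$ and $\beta-\Pi\beta$, we can take $c_i=C\delta^2\eta_i$ by (F.6). Replacing $\alpha,\beta$ by $\Pi\alpha,\Pi\beta$ in (F.7) therefore changes the kernel, and its U-statistic, by at most $C\delta$ in $L^2$.

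**Cost.** The family $D$ needs one run. For $\sigma=\pm1$, let $w=\{j\in K:\epsilon_j=-\sigma\}$. For every $i$ with $\epsilon_i=\sigma$ and every node $a$,

$$\alpha_i'(a)=\sqrt2\,\big[\partial_if(\mathbf X_w,a\mathbf 1_{\sim w})-\partial_if(\mathbf X_w',a\mathbf 1_{\sim w})\big].$$

Thus $\Pi\alpha$ needs four runs per node, and so does $\Pi\beta$. The modified U-statistic on $m$ copies of $\zeta$ needs $O(mM)$ runs.

### F.5. Conclusion

Combine Section F.3 with (F.3), (F.8) and (F.5). We have estimated $\Sigma_v$ from $O(mM^2)$ runs, with

$$\mathbb E\big(\widehat\Sigma_v-\Sigma_v\big)^2\le C\,(m^{-2}+\delta^2).\tag{F.9}$$

Taking $m=M^s$ and $M\asymp N^{1/(s+2)}$, and using (2.3), proves (4.6).

## Appendix G. Proof of Theorem 4

Let $p$ bound the total degree of the monomials of $\mathcal P$. Closure under divisors implies $\mathcal M_k\subseteq\mathcal P$. All the lower bounds therefore follow from Appendices C.1 and C.2. For the upper bounds, assume $\Sigma=1$.

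**Points (i) and (iii).** We first replace the map $\tau$ of Appendix D by a polynomial. Let $\xi$ be standard Gaussian, and consider the smooth map

$$\Psi(g)=\big(\mathbb E\,g(\xi)^i\big)_{1\le i\le2p}$$

on the Gaussian space $L^{2p}$. Its derivative at $\tau$ is onto, because $1,\tau,\dots,\tau^{2p-1}$ are linearly independent. Polynomials are dense in $L^{2p}$, so this derivative is invertible on some $2p$-dimensional space $E$ of polynomials. By the implicit function theorem, any polynomial close enough to $\tau$ can be corrected by an element of $E$ to give a polynomial $\tilde\tau$ with $\Psi(\tilde\tau)=\Psi(\tau)$.

Define $G$ by (D.1), with $\tilde\tau$ in place of $\tau$. Its mean depends only on the first $2p$ moments of the inputs, so it is still $\Sigma_u^{tot}$. By Remark 1, a run of $G$ costs $O(1)$ runs of $f$ in $\Omega$.

Now $2G$ is the square of a polynomial, and its degree is at most some $M=M(p)$. Gaussian hypercontractivity, which is (E.1) for all polynomials of degree $k$ in Gaussian variables [17], gives $\mathbb EG^2\le C(\mathbb EG)^2\le C$. Plain Monte Carlo then proves (i).

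Moreover, $G=G_{\le M}$, and $\mathbb E\|\nabla^2G\|_F^2\le C$ by (A.1). Taking $r\asymp m^{1/(M+1)}$ in (3.3) proves (iii) with $c=1/(M+1)$.

**Point (ii).** If both monomials belong to $\mathcal P$, the upper bound follows from (i). If $k=1$, the model is additive, and gradients at $p$ distinct points $a\mathbf 1$ determine all the derivatives $f_j'$.

If $k=2$, equivalence of norms on polynomials in one or two variables gives $\mathcal P\subset\mathcal Q^p(L)$ for some $L$. The operators $\Pi$ and $\Pi'$ with $s=p$ and $M=1$ are exact on centered polynomials of degree at most $p$. Thus (F.9) holds with $\delta=0$, which gives the rate $N^{-2}$.

In the remaining case, $k\ge3$. Then $x_1x_2x_3\in\mathcal P$, and hence $x_1^2x_2\notin\mathcal P$. Every monomial of $\mathcal P$ is therefore a pure power or is multi-affine. Up to a constant,

$$f=\sum_jg_j(x_j)+P(\mathbf x),\qquad g_j(t)=\sum_{l=1}^pb_{jl}\,t^l,\qquad P=\sum_{2\le|w|\le k}a_w\prod_{j\in w}x_j.$$

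Let $T_l$ be the derivative tensor of order $l$ of $f(\mathbf x_v,\mathbf 0_{\sim v})$ at 0, divided by $\sqrt{l!}$. For $2\le l\le k$,

$$\|T_l\|_F^2=\sum_{w\subseteq v,\ |w|=l}a_w^2+l!\sum_{j\in v}b_{jl}^2.$$

Since $\Sigma_v=\sum_{j\in v}\mathbb V[g_j]+\sum_{w\subseteq v}a_w^2$, there is a fixed symmetric $p\times p$ matrix $B$ such that

$$\Sigma_v=\sum_{l=2}^k\|T_l\|_F^2+\sum_{j\in v}b_j^TBb_j.\tag{G.1}$$

Equivalence of norms gives $\sum_j|b_j|^2\le C$, and hence $\|T_l\|_F\le C$. By Proposition 2 and Remark 1, the first sum in (G.1) can be estimated from $O(m)$ runs with MSE $O(m^{-k/(k-1)})$.

For the second sum, note that $\nu_j=\mathbb E(\partial_jf)^2=\mathbb E(g_j')^2+\mathbb E(\partial_jP)^2$. By (E.1) and equivalence of norms, $|b_j|^2\le C\nu_j$, and (F.4) holds with $\eta_j=\nu_j$. The screening of Appendix F.2 thus gives a set $J$ with

$$|J|\le m,\qquad \mathbb E\sum_{j\notin J}\nu_j^2\le C/m.$$

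For $j\in J$, we compute $b_j$ exactly from $p+1$ runs on the $j$-th coordinate axis.

For $j\notin J$, let $\phi_l$ be the orthonormal polynomials of the input law, and define the vector $\hat b_j$ by

$$\sum_{l=1}^pl\,\hat b_{jl}\,t^{l-1}=\partial_jf(0)+\partial_jf(\mathbf X)\sum_{l=1}^{p-1}\phi_l(X_j)\big(\phi_l(t)-\phi_l(0)\big).$$

We have $\partial_jf(0)=g_j'(0)$, and $\partial_jP$ does not depend on $x_j$. Therefore $\mathbb E_j\hat b_j=b_j$. Moreover, $\mathbb E|\hat b_j|^2\le C\nu_j$, and $\hat b_j$ is a sum of functions of at most $k$ inputs.

The kernel $h=\sum_{j\in v\setminus J}(\hat b_j^1)^TB\,\hat b_j^2$ has the required mean, and $\mathbb Eh^2\le C(\sum_j\nu_j)^2\le C$. Its projections satisfy

$$h_1+h_2=2\sum_{j\in v\setminus J}b_j^TB(\hat b_j-b_j),$$

and this sum has second moment at most $C\sum_{j\notin J}\nu_j^2$ by (F.1). By (F.3), the U-statistic on $m$ new runs has MSE $O(m^{-2})$ after averaging over $J$.

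Both sums in (G.1) are thus estimated with MSE $O(m^{-k/(k-1)})$ from $O(m)$ runs, and (2.3) completes the proof.
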